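# An entropy threshold for semiparametric fiducial inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher's fiducial argument produces a distribution for an unknown parameter without a prior. Cui, Hannig and Edlefsen carried it to the right-censored Cox model, where the nuisance function drops out of the inversion. We study what happens when it does not drop out. We consider regression models for interval-censored, grouped or binary outcomes, including the Cox model, with a nuisance function in a bounded convex class. The fiducial distribution of the regression coefficient satisfies an efficient Bernstein–von Mises theorem if a local $L_1$ bracketing entropy of the class at scale $\delta$ is $o(1/\delta)$. For every equicontinuous class, the same condition without brackets is necessary in a Cox model with an explicit covariate design. For a nuisance function of smoothness $s$ in $k$ variables the threshold is therefore $s>k$, although $s>k/2$ suffices for maximum likelihood. For $s<k$ the sharp rate of concentration is $n^{-s/(s+k)}$. Inverting over a sieve restores efficiency for all $s>k/2$.

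**Keywords:** Bernstein–von Mises theorem, Cox model, Fiducial inference, Interval censoring, Metric entropy, Semiparametric efficiency

## 1 Introduction

Fisher (1930) proposed to obtain a distribution for a parameter by transferring to it the known randomness in the data. In the modern form of this idea, one writes the data as the output of a data generating algorithm (DGA) and solves for the parameter (Hannig, 2009; Hannig et al., 2016). The result is a generalized fiducial distribution (GFD). For discrete data the solution is a random set, as in Dempster (1968).

The frequentist justification of a GFD is usually a Bernstein–von Mises theorem. Such theorems are known for parametric models (Hannig, 2013; Borgert and Hannig, 2026) and for a survival function under right censoring (Cui and Hannig, 2019). Cui, Hannig and Kosorok (2024) proved one for interval-censored data whose intervals shrink with the sample size. They conjectured that, in their nonparametric setting, such a theorem holds whenever the maximum likelihood estimator converges at rate $n^{-1/2}$.

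Cui, Hannig and Edlefsen (2024) opened the semiparametric case with the right-censored Cox model. Their DGA can always be solved for the baseline hazard, so their GFD for the log hazard ratio comes from a finite-dimensional system of inequalities. They observe that, when the equations for the nuisance function are not always solvable, the GFD is reweighted by the probability that a solution exists. This is the usual situation in semiparametric statistics. The reweighting removes the nuisance function in a way that differs from both profiling (Murphy and van der Vaart, 2000) and integration against a prior (Bickel and Kleijn, 2012; Castillo, 2012). We know of no published theory that says when it gives valid inference.

In this paper we answer that question for convex nuisance classes. If the local entropy of the class at scale $\delta$ is $o(1/\delta)$, the GFD is asymptotically normal, is centered at an efficient estimator, and has the efficient variance (Theorem 3.1). A converse shows, class by class, that this order of entropy cannot be exceeded (Theorem 3.2). There is consequently a range of models in which maximum likelihood is efficient but the GFD is not even $\sqrt n$-consistent, so the semiparametric analogue of the conjecture above is false. In that range, inverting the DGA over a smaller class recovers efficiency (Theorem 4.1).

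The proofs are built on the optimization problem inside the Gibbs sampler of Cui, Hannig and Edlefsen. Its solutions give an exact formula for the fiducial score, and an entropy inequality controls them. The score formula rests on integration by parts; Rosa (2026) takes a related approach to Bayesian posteriors through Stein's method. Our converse adds one observation at a time and uses log-concavity for concentration, as in the cavity method for the perceptron (Talagrand, 2011).

Section 2 defines the model and its GFD. Section 3 states the main results, Section 4 treats sieves, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The Cox model under periodic inspection

A subject has covariates $X\in\mathbb R^d$ and is seen at visits $V_1,\dots,V_K$, where $K$ may be random. A visit is an element of a measurable space $\mathcal V$. It records the inspection time and any covariates that are modeled nonparametrically. Given the covariates and visits, the probability of failure by the $l$th visit is
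$$F\{\beta^\top X+\eta(V_l)\},\qquad \beta\in\mathbb R^d,\quad \eta\in\mathcal H .$$
Here $F$ is a known distribution function with density $f$, and $\mathcal H$ is a class of functions that increase along the visits. The true values are $\beta^\circ$ and $\eta^\circ\in\mathcal H$.

The Cox model corresponds to $F(x)=1-\exp(-e^x)$ and $\eta=\log\Lambda_0$. Taking $V=(t,W)$ and $\eta(V)=\log\Lambda_0(t)+g(W)$ gives the partially linear Cox model (Ma and Kosorok, 2005). Other choices of $F$ give the proportional odds and probit models. The case $K=1$ covers current status data and semiparametric binary regression.

We observe $n$ independent subjects. For each we see the covariates, the visits, and the number $Y$ of visits that precede failure.

### 2.2 Fiducial inversion

The natural DGA draws independent seeds $\varepsilon_i\sim F$ and sets
$$Y_i=\#\{l:\ \beta^\top X_i+\eta(V_{il})<\varepsilon_i\}.$$
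Given the data, define the endpoints
$$\theta_i^L=\beta^\top X_i+\eta(V_{i,Y_i}),\qquad \theta_i^R=\beta^\top X_i+\eta(V_{i,Y_i+1}),$$
with $\theta_i^L=-\infty$ if $Y_i=0$ and $\theta_i^R=\infty$ if $Y_i=K_i$. Let $\theta_i=\theta_i(\beta,\eta)$ be the vector of finite endpoints. The likelihood is
$$L(\beta,\eta)=\exp\sum_{i=1}^n\ell_i(\theta_i),\qquad \ell_i(\theta_i)=\log\{F(\theta_i^R)-F(\theta_i^L)\}.$$

A pair $(\beta,\eta)\in\mathbb R^d\times\mathcal H$ is a *solution* for the seeds $\varepsilon$ if
$$\theta_i^L\le\varepsilon_i\le\theta_i^R,\qquad i=1,\dots,n. \tag{1}$$
Let $Q=Q(\varepsilon)$ be the set of $\beta$ that occur in solutions. For $A\subset\mathbb R^d$, put
$$\mathcal K(A)=\{\varepsilon:Q(\varepsilon)\cap A\ne\emptyset\},\qquad Z(A)=P\{\varepsilon\in\mathcal K(A)\},$$
where the probability is over fresh seeds and the data are fixed.

Write $P_A^*$ for the law of the seeds conditioned on $\mathcal K(A)$, and $P^*=P^*_{\mathbb R^d}$. The GFD of $\beta$ is the law under $P^*$ of a point selected from $Q$. In particular,
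$$P^*(Q\cap A\neq\emptyset)=Z(A)/Z(\mathbb R^d).$$

**Remark 1.** When $K=1$, let $U_i=F(\varepsilon_i)$ for failures and $U_i=1-F(\varepsilon_i)$ for survivors. Then (1) says that each uniform variable $U_i$ is at most the $i$th likelihood factor. This is the form of the system of Cui, Hannig and Edlefsen (2024), now with an infinite-dimensional unknown. In the Cox model with all monotone baselines, $Z(\{\beta\})$ is the marginal likelihood of Satten (1996).

### 2.3 The Gibbs sampler revisited

Suppose $A$ and $\mathcal H$ are convex, so that $\mathcal K(A)$ is convex. Consider the pairs in $A\times\mathcal H$ that satisfy all constraints in (1) except possibly the $i$th. Over these pairs, let
$$\bar\theta_i^L=\inf\theta_i^L,\qquad \bar\theta_i^R=\sup\theta_i^R,\qquad \bar q_i=F(\bar\theta_i^R)-F(\bar\theta_i^L). \tag{2}$$
These quantities do not depend on $\varepsilon_i$. Under $P_A^*$, given the other seeds, $\varepsilon_i$ has density $f/\bar q_i$ on $[\bar\theta_i^L,\bar\theta_i^R]$. Cycling through these conditional laws gives the analogue of the sampler of Cui, Hannig and Edlefsen, and $\bar q_i$ is the analogue of their bound $q_k^*$.

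## 3 Theory

### 3.1 The fiducial score

We use the following conditions.

[1] $X$ and $K$ are bounded. The density $f$ is positive, log-concave and twice continuously differentiable.

[2] $\mathcal H$ is a convex, uniformly bounded class of measurable functions. It is closed and separable in the topology of pointwise convergence. For some $\kappa>0$, almost surely, $\eta(V_{l+1})-\eta(V_l)\ge\kappa$ for all $\eta\in\mathcal H$ and $1\le l<K$.

The topological assumptions only ensure measurability and attainment of extrema. The last requirement in [2] is void when $K=1$.

Write $\dot\ell_i(\theta_i)[v_i]$ for the derivative of $\ell_i$ at $\theta_i$ in direction $v_i$. A function $g$ on $\mathcal V$ defines the direction that moves each finite endpoint by the value of $g$ at the corresponding visit. Numbers are treated as constant functions, and vectors of functions are treated coordinatewise.

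**Lemma 3.1.** *Assume [1] and [2], and let $A$ be nonempty, compact and convex. For each fixed data set the following hold.*

*(i) $E_A^*\sum_i\ell_i(\bar\theta_i)\le\log Z(A)$.*

*(ii) The map $\tau\mapsto\log Z(A+\tau)$ is concave and differentiable. Its gradient at zero is*
$$\nabla\log Z(A)=E_A^*\sum_i\dot\ell_i(\bar\theta_i)[X_i].$$

*(iii) If $\beta\in A$ and $\eta\pm g\in\mathcal H$, then*
$$\Big|E_A^*\sum_i\dot\ell_i(\bar\theta_i)[g]\Big|\le\log Z(A)-\log L(\beta,\eta).$$

We call $\nabla\log Z(A)$ the fiducial score. Part (iii) replaces the likelihood equation for the nuisance function.

### 3.2 A Bernstein–von Mises theorem

Let $\theta_i^\circ=\theta_i(\beta^\circ,\eta^\circ)$. The next condition says that a least favorable direction exists and stays within the model.

[3] There are $h=(h_1,\dots,h_d)$ and $t_0>0$ with $\eta^\circ\pm t_0h_a\in\mathcal H$ for each $a$. The vector $\tilde\ell_i=\dot\ell_i(\theta_i^\circ)[X_i-h]$ is uncorrelated with $\dot\ell_i(\theta_i^\circ)[\eta-\eta^\circ]$ for every $\eta\in\mathcal H$, and $I=E\tilde\ell_i\tilde\ell_i^\top$ is nonsingular.

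Thus $\tilde\ell_i$ is the efficient score and $I$ is the efficient information. Put $S_n=\sum_i\tilde\ell_i$. Let $\Phi_n$ be the normal law with mean $\beta^\circ+(nI)^{-1}S_n$ and covariance $(nI)^{-1}$.

**Definition 3.1.** The GFD has the *Bernstein–von Mises property* if, in probability and uniformly over closed convex sets $A$,
$$P^*(Q\subset A)-\Phi_n(A)\to0\quad\text{and}\quad P^*(Q\cap A\ne\emptyset)-\Phi_n(A)\to0 .$$

Equivalently, the normal approximation holds uniformly over all rules for selecting a point from $Q$.

Let $G$ be the finite measure on $\mathcal V$ that gives the expected number of a subject's visits in each set. Let $\|\cdot\|_p$ be the norm of $L_p(G)$, and define
$$\mathcal H_\delta=\{\eta\in\mathcal H:\|\eta-\eta^\circ\|_2^2\le\delta\}.$$
Let $H(\delta)$ be the logarithm of the least number of $L_1(G)$ balls of radius $\delta$ that cover $\mathcal H_\delta$. Define $H_{[\,]}(\delta)$ in the same way using brackets $[\eta^-,\eta^+]$ with $\|\eta^+-\eta^-\|_1\le\delta$. Each is at most the corresponding entropy of the whole class.

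**Theorem 3.1 (Asymptotic normality).** *Assume [1]–[3].*

*(a) If $\delta H_{[\,]}(\delta)\to0$ as $\delta\to0$, the GFD has the Bernstein–von Mises property.*

*(b) If $H_{[\,]}(\delta)=O(\delta^{-\gamma})$ for some $\gamma\ge1$, then for every $M_n\to\infty$,*
$$P^*\Big(\sup_{\beta\in Q}|\beta-\beta^\circ|\le M_nn^{-1/(1+\gamma)}\Big)\to1\quad\text{in probability.}$$

**Corollary 3.1 (Coverage).** *Under the assumptions of Theorem 3.1(a), for any selection rule, the coordinatewise fiducial median is asymptotically efficient. Equal-tailed fiducial intervals for each coordinate have asymptotically correct coverage.*

### 3.3 Necessity of the entropy condition

We now take the Cox model with current status data, so $K=1$ and $F(x)=1-\exp(-e^x)$. The class $\mathcal H$, its member $\eta^\circ$ and the law $G$ of $V$ are arbitrary, subject to [2] and one more condition.

[4] Either $\mathcal V$ is a compact metric space, $G$ has full support and $\mathcal H$ is equicontinuous, or $\sup_{\eta\in\mathcal H}\|\eta-\eta^\circ\|_\infty\le b_0$. Here $b_0>0$ is an absolute constant fixed in the proof.

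Any class satisfying [2] meets the second alternative after it is shrunk toward $\eta^\circ$ by a constant factor.

One covariate design suffices for the converse. Let $d=2$ and $\beta^\circ=(1,0)^\top$. Write $\mu=\exp\{X_1+\eta^\circ(V)\}$ for the true cumulative hazard at the visit. The information in one observation about $\log\mu$ is $\iota(\mu)=\mu^2/(e^\mu-1)$.

Given $V$, assign the subject to one of five groups. Each of the groups $j=1,2,3$ has probability $\pi$ and covariates
$$X=\big(\log j-\eta^\circ(V),\ \nu_j/\iota(j)\big)^\top,\qquad(\nu_1,\nu_2,\nu_3)=(2,-5,3). \tag{3}$$
The other two groups have $X=(\pm1,0)^\top$, with probabilities chosen so that $E\{X_1\iota(\mu)\mid V\}=0$. Since $\eta^\circ$ is bounded, such positive probabilities exist when the constant $\pi>0$ is small.

We also have $E\{X_2\iota(\mu)\mid V\}=\pi\sum_j\nu_j=0$, and $E\{\iota(\mu)XX^\top\}$ is nonsingular. So [1] and [3] hold with $h=0$. In this design, not knowing $\eta$ costs no information about $\beta$.

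**Theorem 3.2 (Converse).** *Assume [2] and [4], and use design (3).*

*(a) If the GFD has the Bernstein–von Mises property, then $\delta H(\delta)\to0$ as $\delta\to0$.*

*(b) Suppose $\limsup_{\delta\to0}\delta^\gamma H(\delta)>0$ for some $\gamma>1$. Then there are $c>0$ and a subsequence along which, with probability tending to one,*
$$P^*\Big(\inf_{\beta\in Q}|\beta-\beta^\circ|\le cn^{-1/(1+\gamma)}\Big)\le\exp\big\{-cn^{(\gamma-1)/(\gamma+1)}\big\}.$$

The entropy conditions in the two theorems differ only in the brackets. Part (b) concerns the whole set $Q$, so no selection rule avoids it.

**Remark 2.** The mechanism can be read from Lemma 3.1(ii). The solutions for $\eta$ fill a band. Failures are scored at the upper edge of this band and survivors at the lower edge. Orthogonality of the efficient score cancels an error common to both edges, but it does not cancel the distance between them. The width of the band therefore enters the score at first order, whereas the estimation error of $\eta$ enters at second order.

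### 3.4 The partially linear Cox model

Let $K=1$, and let $V=(t,W)$ have a density bounded away from zero and infinity on a compact rectangle in $\mathbb R^{1+k}$. Let $\mathcal H$ consist of the functions $\log\Lambda_0(t)+g(W)$. Here $\log\Lambda_0$ ranges over the nondecreasing members of a Hölder ball of order 2, and $g$ ranges over a Hölder ball of order $s$. Suppose the norm of the true $g$ is smaller than the radius of its ball.

**Corollary 3.2.** *In this model, the Bernstein–von Mises property holds for all $\beta^\circ$ and all covariate designs satisfying [1] and [3] if and only if $s>k$. If $s\le k$, the GFD concentrates around $\beta^\circ$ at rate $n^{-s/(s+k)}$. If $s<k$, this rate cannot be improved under design (3).*

**Remark 3.** For $s>k/2$ the class is Donsker, and the maximum likelihood estimator of $\eta$ converges faster than $n^{-1/4}$. Under design (3) the likelihood equation for $\beta$ is the efficient score equation. The maximum likelihood estimator is then efficient by the standard argument (van der Vaart, 1998, Section 25.8). The loss for $k/2<s\le k$ is therefore caused by the fiducial construction.

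## 4 Extension to rougher nuisance classes

Remark 2 suggests removing the fine-scale variation that widens the band. This can be done by inverting the DGA over a sieve, which need not contain the truth.

**Theorem 4.1.** *Assume [1]–[3]. Let $\Pi_n$ be a linear map of rank $p_n\ge 1$ from the span of $\mathcal H$ into the bounded measurable functions. Suppose that $\Pi_n\eta-\eta$ lies in the $L_2(G)$-closed span of $\mathcal H-\eta^\circ$ for every $\eta\in\mathcal H$, and that*
$$p_n\log n=o(\sqrt n),\qquad a_n:=\sup_{\eta\in\mathcal H}\|\Pi_n\eta-\eta\|_\infty=o(n^{-1/4}).$$
*Then the GFD obtained by solving (1) over the closure of $\Pi_n\mathcal H$ has the Bernstein–von Mises property.*

In the model of Section 3.4, apply piecewise Taylor approximation to each of the two additive components. This gives $a_n=O(p_n^{-2}+p_n^{-s/k})$, and the errors are additive functions, so they lie in the required span. The theorem applies with $p_n\asymp n^b$ whenever $\max\{1/8,k/(4s)\}<b<1/2$. Such a $b$ exists for every $s>k/2$.

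## 5 Discussion

We have shown that eliminating a nuisance function by fiducial inversion is valid below entropy $1/\delta$ and can fail from that level on. Convex classes enter Theorem 3.1 only through their entropy and the least favorable direction. The theorem therefore applies equally to smoothness classes, additive models and bounded shape-constrained classes.

Our characterization is complete for classes that satisfy [4] and for which $H$ and $H_{[\,]}$ have the same order. It leaves open the classes for which these entropies fall on opposite sides of $1/\delta$. The converse uses one covariate design, and its quantitative part holds along a subsequence. Further questions concern nonconvex classes, exactly observed failure times, and whether another DGA can reach the Donsker range without a sieve.

## Appendix

Constants $c,C>0$ may change from line to line and do not depend on $n$. We write $L^\circ=L(\beta^\circ,\eta^\circ)$.

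## A Proof of Lemma 3.1

We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. It shows that each $\ell_i$ is concave. It also gives, for compact convex $A,A'$ and $\lambda\in[0,1]$,
$$Z\{\lambda A+(1-\lambda)A'\}\ge Z(A)^\lambda Z(A')^{1-\lambda}. \tag{4}$$
Write $Z=Z(A)$. Set $\bar q_i=0$ when the other constraints have no solution.

*Part (i).* Let $\operatorname{Ent}(g)=Eg\log g-Eg\log Eg$, and let $\operatorname{Ent}_i$ be the same functional in the $i$th variable alone. For independent variables and $g\ge0$, we have $\operatorname{Ent}(g)\le\sum_iE\operatorname{Ent}_i(g)$ (Boucheron et al., 2013, Theorem 4.10). Taking $g$ to be the indicator of $\mathcal K(A)$ gives
$$-Z\log Z\le-\sum_iE(\bar q_i\log\bar q_i)=-Z\sum_iE_A^*\log\bar q_i .$$
This is (i), since $\log\bar q_i=\ell_i(\bar\theta_i)$.

*Part (ii).* The endpoint vectors $\theta(\beta,\eta)$ with $(\beta,\eta)\in A\times\mathcal H$ form a compact convex set $\mathcal A$. For $(t,v)$ near zero, let $\Psi(t,v)$ be the log probability that (1) holds for some $\theta\in(1-t)\mathcal A+v$. The set of triples $(\varepsilon,t,v)$ for which this happens is convex, so $\Psi$ is concave.

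Moving one endpoint, say $\theta_i^R$, by a small amount $v$ changes $\bar q_i$ to $F(\bar\theta_i^R+v)-F(\bar\theta_i^L)$. Since $f$ is bounded, we may differentiate under the expectation. The partial derivatives of $\Psi$ in $v_i$ at zero are therefore the coordinates of $E_A^*\dot\ell_i(\bar\theta_i)$.

Next,
$$e^{\Psi(t,0)}=\int_{\mathcal K(A)}\prod_i(1-t)f\{(1-t)x_i\}\,dx .$$
Log-concavity gives $\int(1+|x|)|f'(x)|\,dx<\infty$, so the integrand is differentiable in $L_1$. Its derivative at zero is $-\sum_i\{x_if(x_i)\}'\prod_{j\ne i}f(x_j)$. Integrating the $i$th term over $x_i$ first, we obtain
$$\partial_t\Psi(0,0)=-E_A^*\sum_i\dot\ell_i(\bar\theta_i)[\bar\theta_i].$$

A concave function whose partial derivatives all exist at an interior point is differentiable there (Rockafellar, 1970, Theorem 25.2). Translating $A$ by $\tau$ moves the endpoints of subject $i$ by $\tau^\top X_i$. Together with (4), this proves (ii).

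*Part (iii).* If $\theta'\in\mathcal A$, then $(1-t)\mathcal A+t\theta'\subset\mathcal A$. Hence $\Psi(t,t\theta')\le\Psi(0,0)$ for small $t\geq0$, and
$$E_A^*\sum_i\dot\ell_i(\bar\theta_i)[\theta_i'-\bar\theta_i]\le0 .$$
Take $\theta'=\theta(\beta,\eta\pm g)$ and put $\theta=\theta(\beta,\eta)$. By concavity of $\ell_i$,
$$\pm E_A^*\sum_i\dot\ell_i(\bar\theta_i)[g]\le E_A^*\sum_i\dot\ell_i(\bar\theta_i)[\bar\theta_i-\theta_i]\le E_A^*\sum_i\{\ell_i(\bar\theta_i)-\ell_i(\theta_i)\}.$$
Now apply (i). ∎

## B Expansion of the fiducial score

We treat fixed classes and sieves together. Assume [1]–[3], and let $\mathcal H_n$ be the class used in the inversion. Suppose it satisfies [2] with constants free of $n$, and that the orthogonality in [3] holds for its members.

Suppose also that there are $\delta_n\to0$ with $N:=n\delta_n\ge\log n$, and functions $\eta_n,h_n$, with the following properties.

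- (B1) $\eta_n\pm t_0h_{n,a}\in\mathcal H_n$ for each $a$, and $\|\eta_n-\eta^\circ\|_2^2+\|h_n-h\|_2^2\le\delta_n$.
- (B2) The set $\{\eta\in\mathcal H_n:\|\eta-\eta_n\|_2^2\le\delta_n\}$ is covered by at most $e^N$ brackets of $L_1$ size $\delta_n$.

Let $\Theta_n=\{\beta:|\beta-\beta^\circ|^2\le\delta_n\}$.

**Proposition B.1.** *With probability tending to one, the following holds for all nonempty compact convex $A\subset\Theta_n$. If $(\beta^*,\eta^*)$ is any choice of a solution with $\beta^*\in A$, such that $\beta^*$ and the endpoints $\theta^*$ are measurable in the seeds, then*
$$\big|\nabla\log Z(A)-S_n+nI(E_A^*\beta^*-\beta^\circ)\big|\le CN .$$

*Proof.* Put $D=D(\eta)=n\|\eta-\eta_n\|_2^2$ and $\mathcal L=\mathcal L(\beta,\eta)=\log\{L^\circ/L(\beta,\eta)\}$.

*Step 1: a partition of the parameter set.* Split $\mathcal H_n$ into the shell $D\le N$, indexed by $j=0$, and the shells $4^{j-1}N<D\le4^jN$ for $j\geq1$. There are $O(\log n)$ nonempty shells.

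By convexity, the map $\eta\mapsto\eta_n+2^{-j}(\eta-\eta_n)$ sends shell $j$ into the set in (B2). So shell $j$ is covered by at most $e^N$ brackets of size $2^j\delta_n$. We truncate these brackets at the uniform bound on $\mathcal H_n$. Splitting $\Theta_n$ into sets of diameter at most $\delta_n$ then gives a partition of $\Theta_n\times\mathcal H_n$ into $J\le e^{CN}$ cells.

Within a cell with bracket $[\eta^-,\eta^+]$, the endpoints of subject $i$ vary by at most
$$b_i=C\delta_n+\sum_l(\eta^+-\eta^-)(V_{il}).$$
The $b_i$ are independent and bounded, with mean at most $C2^j\delta_n$. By Bernstein's inequality and a union bound, with probability tending to one, every cell and each of its members satisfy
$$\sum_ib_i\le C2^jN\le C(N+\sqrt{ND}). \tag{5}$$

*Step 2: uniform likelihood estimates.* Let $m_i$ be either $\ell_i(\theta_i)-\ell_i(\theta_i^\circ)$ or a coordinate of
$$\dot\ell_i(\theta_i)[X_i-h_n]-\dot\ell_i(\theta_i^\circ)[X_i-h_n].$$
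By [1] and [2], the outcome probabilities are bounded below and $\ell_i$ has three bounded derivatives. Thus $m_i$ is bounded and Lipschitz in $\theta_i$, and $nEm_i^2\le C4^jN$ on shell $j$.

Apply Bernstein's inequality to one member of each cell, and pass to the other members using (5) and the bound on $Eb_i$. With probability tending to one,
$$\Big|\sum_i(m_i-Em_i)\Big|\le C(N+\sqrt{ND})\quad\text{on }\Theta_n\times\mathcal H_n. \tag{6}$$

Given the covariates and visits, the Kullback–Leibler divergence of one observation is bounded above and below by constant multiples of
$$\sum_l\{(\beta-\beta^\circ)^\top X+(\eta-\eta^\circ)(V_l)\}^2 .$$
The lower bound is Pinsker's inequality, and the upper bound follows from Taylor's theorem. With (6) and (B1), this gives
$$\mathcal L\ge cD-CN,\qquad \mathcal L(\beta,\eta_n)\le CN. \tag{7}$$

Taylor's theorem and the information identity give
$$E\dot\ell_i(\theta_i)[X_i-h]=-E\big\{\tilde\ell_i\,\dot\ell_i(\theta_i^\circ)[\theta_i-\theta_i^\circ]\big\}+O\{(N+D)/n\}.$$
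By orthogonality, the first term equals $-I(\beta-\beta^\circ)$. Replacing $h$ by $h_n$ changes the left side by $O\{(N+D)/n\}$, by (B1) and the Cauchy–Schwarz inequality.

The sum $\sum_i\dot\ell_i(\theta_i^\circ)[h-h_n]$ has mean zero and variance $O(N)$. Combining these facts with (6), with probability tending to one,
$$\Big|\sum_i\dot\ell_i(\theta_i)[X_i-h_n]-S_n+nI(\beta-\beta^\circ)\Big|\le C(N+D) \tag{8}$$
on $\Theta_n\times\mathcal H_n$. From now on, fix data for which (5), (7) and (8) hold.

*Step 3: solutions have high likelihood.* For each cell, let $\mathcal B$ be the smallest box that contains $\prod_i[\theta_i^L,\theta_i^R]$ for all members of the cell. By (5) and (7), each member satisfies
$$P(\mathcal B)\le L(\beta,\eta)\exp\Big(C\sum_ib_i\Big)\le L^\circ\exp(-\mathcal L/2+CN).$$

Write $\mathcal L^*=\mathcal L(\beta^*,\eta^*)$. The seeds lie in the box of the cell that contains the chosen solution. Hence
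$$e^{\mathcal L^*/2}\le L^\circ e^{CN}\sum_{\mathcal B}\frac{1\{\varepsilon\in\mathcal B\}}{P(\mathcal B)} .$$
The sum has $P_A^*$-expectation at most $J/Z(A)$. By Jensen's inequality,
$$\tfrac12E_A^*\mathcal L^*+\log\{Z(A)/L^\circ\}\le CN .$$

Both terms on the left are at least $-CN$. This follows from (7) and from $Z(A)\ge L(\beta,\eta_n)$ for $\beta\in A$. Therefore
$$E_A^*\mathcal L^*\le CN,\qquad\log\{Z(A)/L^\circ\}\le CN. \tag{9}$$

*Step 4: conclusion.* The interval with endpoints $\bar\theta_i$ contains the interval with endpoints $\theta_i^*$. Since $f$ is bounded below on compact sets,
$$\ell_i(\bar\theta_i)-\ell_i(\theta_i^*)\ge c|\bar\theta_i-\theta_i^*|.$$
Lemma 3.1(i) and (9) now give
$$cE_A^*\sum_i|\bar\theta_i-\theta_i^*|\le\log\{Z(A)/L^\circ\}+E_A^*\mathcal L^*\le CN. \tag{10}$$

By Lemma 3.1(iii), (B1), (7) and (9), we have $|E_A^*\sum_i\dot\ell_i(\bar\theta_i)[h_n]|\le CN$. Thus Lemma 3.1(ii) and (10) yield
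$$\nabla\log Z(A)=E_A^*\sum_i\dot\ell_i(\theta_i^*)[X_i-h_n]+O(N).$$
Apply (8), bound $D$ in terms of $\mathcal L^*$ by (7), and use (9). ∎

## C Proofs of Theorem 3.1, Corollary 3.1 and Theorem 4.1

**Lemma C.1.** *In the setting of Appendix B, if $\sqrt n\delta_n\to0$, the GFD has the Bernstein–von Mises property.*

*Proof.* Use the coordinates $u=\sqrt n(\beta-\beta^\circ)$, and put $\xi_n=S_n/\sqrt n$. In these coordinates the density of $\Phi_n$ is proportional to $\exp(\xi_n^\top u-u^\top Iu/2)$. Since $\xi_n$ is tight, we may assume that $|\xi_n|\le M$ and that the event of Proposition B.1 holds.

Let $\rho_n=(\sqrt n\delta_n)^{1/3}$, and let $A(u,r)$ be the closed cube with center $u$ and half-side $r$. The set $\Theta_n$ now has radius $\sqrt N\to\infty$. Integrating the gradient in Proposition B.1 gives, uniformly for $r\le\rho_n$ and bounded $u$,
$$\log\frac{Z\{A(u,r)\}}{Z\{A(0,r)\}}=\xi_n^\top u-\tfrac12u^\top Iu+O(\rho_n). \tag{11}$$
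The left side is concave in $u$ and vanishes at zero. For a large constant $R_0$ and all large $n$, it is at most $-|u|$ on the sphere $|u|=R_0$. Hence
$$Z\{A(u,r)\}\le e^{-|u|}Z\{A(0,r)\}\quad\text{for }|u|\ge R_0. \tag{12}$$

We next show that if $Q$ meets $A=A(u,\rho_n)$, with $u$ bounded, it usually lies inside $A$. Cover $A$ by $2^d$ cubes of half-side $\rho_n/2$. By (11), $Z(A)\le2^{d+1}Z\{A(u,\rho_n/2)\}$ for large $n$. The cube $A^-=A(u,\rho_n-\rho_n^2)$ equals $(1-2\rho_n)A+2\rho_nA(u,\rho_n/2)$. So (4) gives
$$Z(A^-)\ge(1-C\rho_n)Z(A).$$

Apply Proposition B.1 to two selections, one maximizing and one minimizing a given coordinate over $Q\cap A$, with ties broken lexicographically. The fiducial score is the same for both. Subtracting shows that the width of $Q\cap A$ in that coordinate has $P_A^*$-expectation at most $C\rho_n^3$.

By Markov's inequality, all coordinate widths are less than $\rho_n^2$ with $P_A^*$-probability at least $1-C\rho_n$. If this happens and $Q$ meets $A^-$, then $Q\cap A$ lies in the interior of $A$. By convexity, so does $Q$. Therefore
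$$(1-C\rho_n)Z(A)\le P(\emptyset\ne Q\subset\operatorname{int}A)\le Z(A). \tag{13}$$

Tile $\mathbb R^d$ by cubes $A$ of half-side $\rho_n$. Then
$$\sum_AP(\emptyset\ne Q\subset\operatorname{int}A)\le Z(\mathbb R^d)\le\sum_AZ(A).$$
By (11)–(13), the ratio of the two sums tends to one. Approximating the normal integral by Riemann sums, with (12) controlling the tail, we obtain
$$\sum_A\big|P^*(Q\subset\operatorname{int}A)-\Phi_n(A)\big|\to0 .$$
Finally, the $\Phi_n$-probability of lying within $2\sqrt d\rho_n$ of the boundary of a convex set tends to zero, uniformly over convex sets. Both limits in Definition 3.1 follow. ∎

*Proof of Theorem 3.1.* Take $\mathcal H_n=\mathcal H$, $\eta_n=\eta^\circ$ and $h_n=h$.

For (a), define $\delta_n$ by
$$n\delta_n^2=\max\Big\{n^{-1/2},\ \sup_{\delta\le n^{-1/2}}\delta H_{[\,]}(\delta)\Big\}.$$
Then $\sqrt n\delta_n\to0$. For large $n$ we have $N\ge n^{1/4}$ and $H_{[\,]}(\delta_n)\le N$. So Lemma C.1 applies.

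For (b), take $\delta_n=Cn^{-1/(1+\gamma)}$ with $C$ large. Then (B2) holds and $n\delta_n^2\ge1$. By tightness of $S_n/\sqrt n$, we may assume $|S_n|\le MN$.

Put $A_z=\beta^\circ+\delta_n(z+[0,1]^d)$. For bounded $z$, Proposition B.1 gives
$$\log\{Z(A_z)/Z(A_0)\}\le n\delta_n^2\{C(1+M)|z|-z^\top Iz/2\}.$$
As in (12), concavity gives $Z(A_z)\le e^{-|z|}Z(A_0)$ for all $|z|\ge R_0$. For $R\ge R_0$, the fiducial probability that $Q$ meets some $A_z$ with $z\in\mathbb Z^d$ and $|z|\ge R$ is then at most $\sum_{|z|\ge R}e^{-|z|}$. This proves (b). ∎

*Proof of Corollary 3.1.* Apply Definition 3.1 to coordinate half-spaces. Each fixed fiducial quantile differs from the corresponding quantile of $\Phi_n$ by $o_P(n^{-1/2})$. The central limit theorem for $S_n$ completes the proof. ∎

*Proof of Theorem 4.1.* Let $\mathcal H_n$ be the closure of $\Pi_n\mathcal H$, and put $\eta_n=\Pi_n\eta^\circ$ and $h_n=\Pi_nh$. Since $a_n\to0$, condition [2] holds for large $n$ with $\kappa/2$ in place of $\kappa$. The assumption on the closed span gives orthogonality.

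Take $\delta_n=C(a_n^2+p_n\log n/n)$ with $C$ large. Linearity of $\Pi_n$ gives (B1). A bounded subset of a $p_n$-dimensional normed space can be covered by $(C/\delta)^{p_n}$ balls of radius $\delta$. Applied to the supremum norm, this gives (B2). Since $\sqrt n\delta_n\to0$, Lemma C.1 applies. ∎

## D Proofs of Theorem 3.2 and Corollary 3.2

*Proof of Theorem 3.2.* Suppose that $\limsup_{\delta\to0}\delta^\gamma H(\delta)>0$ for some $\gamma\ge1$. The case $\gamma=1$ will give (a) by contradiction.

Put $\alpha=\gamma/(1+\gamma)$. For $\rho\in(0,1]$, define
$$r_n=\rho n^{\alpha-1},\qquad A_n=\beta^\circ+[-r_n,r_n]^2 .$$
Write $Z_n$ for $Z$ computed from the first $n$ observations. Let $T_n$ be the second coordinate of $\nabla\log Z_n(A_n)$, and let
$$\mathcal E_n=E\log\{Z_n(A_n)/L^\circ\}.$$
The constants in Steps 1–4 do not depend on $\rho$.

*Step 1: large entropy makes $\mathcal E_n$ large.* For some $c_0>0$ and a sequence $\delta\to0$, the set $\mathcal H_\delta$ contains $J=\lceil\exp(c_0\delta^{-\gamma})\rceil$ functions at mutual $L_1$ distance at least $\delta$. Shrink them toward $\eta^\circ$ by a small fixed factor $\lambda$. This gives $\eta_1,\dots,\eta_J\in\mathcal H$ with
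$$\|\eta_j-\eta_l\|_1\ge\lambda\delta\quad(j\ne l),\qquad\|\eta_j-\eta^\circ\|_2^2\le\lambda^2\delta .$$

Take $n=\lceil\lambda^{-3/2}\delta^{-1}\log J\rceil$, so that $\log J\asymp n^\alpha$. If $\lambda$ is small, Chernoff's bound shows that with probability at least $1-1/J$,
$$\sum_i|\eta_j-\eta_l|(V_i)\ge n\lambda\delta/2\quad\text{for all }j\ne l. \tag{14}$$

Let $\mathcal B_j$ be the set of seeds for which $(\beta^\circ,\eta_j)$ is a solution. Its probability is $L_j=L(\beta^\circ,\eta_j)$. Write $q_{ij}$ for the $i$th factor of $L_j$. On the event (14), for small $\lambda$ and $j\neq l$,
$$\frac{P(\mathcal B_j\cap\mathcal B_l)}{\sqrt{L_jL_l}}=\exp\Big(-\tfrac12\sum_i|\log q_{ij}-\log q_{il}|\Big)\le e^{-cn\lambda\delta}\le\frac1J .$$

The variable $\sum_j1_{\mathcal B_j}/\sqrt{L_j}$ therefore has mean $\sum_j\sqrt{L_j}$ and second moment at most $2J$. It vanishes outside $\mathcal K(A_n)$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
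$$Z_n(A_n)\ge\frac{(\sum_j\sqrt{L_j})^2}{2J}\ge\frac J2\prod_jL_j^{1/J}.$$
When (14) fails, we still have $Z_n(A_n)\ge\prod_jL_j^{1/J}$.

For small $\lambda$ we also have $E\log(L^\circ/L_j)\le Cn\lambda^2\delta\le\frac14\log J$. Hence $\mathcal E_n\ge(1-1/J)\log(J/2)-\frac14\log J$, and
$$\limsup_n n^{-\alpha}\mathcal E_n\ge c>0. \tag{15}$$

*Step 2: the width of the band bounds the growth of $\mathcal E_n$.* Let $\langle\cdot\rangle$ denote expectation over the first $n-1$ seeds, conditioned on their constraints having a solution in $A_n\times\mathcal H$. Let $R^+$ and $R^-$ be the largest and smallest values of $\exp\{(\eta-\eta^\circ)(V_n)\}$ over these solutions. Neither depends on $(X_n,Y_n)$. Put $\omega=\langle R^+-R^-\rangle$.

Let $\mu$ be the true cumulative hazard of subject $n$. If that subject failed, its endpoint in (2) is $\bar\theta^+=\log(\mu R^+)+O(r_n)$. If it survived, the endpoint is $\bar\theta^-=\log(\mu R^-)+O(r_n)$.

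We have $Z_n(A_n)/Z_{n-1}(A_n)=\langle\bar q_n\rangle$ and $A_n\subset A_{n-1}$. Use $\log x\le x-1$ and average over $Y_n$ to get
$$\mathcal E_n-\mathcal E_{n-1}\le E\log\frac{\langle\bar q_n\rangle}{\exp\ell_n(\theta_n^\circ)}\le E\langle F(\bar\theta^+)-F(\bar\theta^-)\rangle\le C(E\omega+r_n). \tag{16}$$

*Step 3: the mean score bounds the width of the band.* Under $P^*_{A_n}$, the first $n-1$ seeds have density $\bar q_n/\langle\bar q_n\rangle$ relative to the law defining $\langle\cdot\rangle$. Averaging $E^*_{A_n}\dot\ell_n(\bar\theta_n)[1]$ over $Y_n$ therefore gives $\sigma(\mu)+O(r_n)$, where
$$\sigma(\mu)=(1-e^{-\mu})\frac{\langle\mu R^+e^{-\mu R^+}\rangle}{\langle1-e^{-\mu R^+}\rangle}-e^{-\mu}\frac{\langle\mu R^-e^{-\mu R^-}\rangle}{\langle e^{-\mu R^-}\rangle}.$$
In group $j$ of design (3) we have $\mu=j$. Lemma 3.1(ii) and exchangeability of the observations give
$$\frac{ET_n}{n}=\pi E\sum_{j=1}^3\nu_j\frac{\sigma(j)}{\iota(j)}+O(r_n). \tag{17}$$

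Define
$$m=\langle R^+-1\rangle,\quad v=\langle(R^+-1)^2\rangle,\quad a=\langle e^{-\mu(R^+-1)}\rangle,\quad\tau^\pm=\frac{\langle R^\pm e^{-\mu R^\pm}\rangle}{\langle e^{-\mu R^\pm}\rangle}.$$
Direct calculation gives
$$\frac{\sigma(\mu)}{\iota(\mu)}=\frac{1-e^{-\mu}}\mu(\tau^+-\tau^-)+\frac{\tau^+}\mu\cdot\frac{a-1}{1-(a-1)/(e^\mu-1)} .$$

Suppose first that $|\log R^\pm|\le b_0$. Recall that $R^+\ge R^-$ and $m^2\le v$. For $\mu\in\{1,2,3\}$, with absolute implied constants,
$$\tau^+-\tau^-=\omega\{1+O(b_0)\},\qquad\tau^+=1+m+O(v),\qquad a-1=-\mu m+\tfrac12\mu^2v+O(b_0v).$$
Hence
$$\frac{\sigma(\mu)}{\iota(\mu)}=-m-m^2+\frac{1-e^{-\mu}}\mu\,\omega+\frac\mu2\,v+\frac\mu{e^\mu-1}\,m^2+O\{b_0(\omega+v)\}.$$

The weights in (3) satisfy
$$\sum_j\nu_j=0,\qquad\sum_j\nu_j\frac{1-e^{-j}}j>0.05,\qquad\sum_j\nu_j\frac j2=\frac12,\qquad\sum_j\frac{\nu_jj}{e^j-1}>0.07 .$$
We fix $b_0$ so small that
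$$\sum_j\nu_j\frac{\sigma(j)}{\iota(j)}\ge\frac{\omega}{25}. \tag{18}$$
This covers the second alternative in [4].

Under the first alternative, truncate $\log R^\pm$ to $[-b_0,b_0]$. This changes each side of (18) by $O(p)$, where $p$ is the $\langle\cdot\rangle$-probability that some solution has $\|\eta-\eta^\circ\|_\infty\ge b_0$. We claim that $Ep\le Ce^{-cn}$.

By the Arzelà–Ascoli theorem, these $\eta$ form a compact set in the supremum norm. Since $G$ has full support, $\|\eta-\eta^\circ\|_2$ is bounded away from zero on this set. Take a finite $t$-net $\{\eta_j\}$ of the set in the supremum norm. With likelihoods based on $n-1$ observations,
$$p\le e^{Cn(t+r_n)}\sum_jL(\beta^\circ,\eta_j)/L^\circ .$$
Each Hellinger affinity $E\{L(\beta^\circ,\eta_j)/L^\circ\}^{1/2}$ is at most $e^{-c(n-1)}$, with $c$ free of $t$. The claim follows from $p\le\sqrt p$ on choosing $t$ small.

In either case, (17) and (18) give
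$$E\omega\le\frac{25}{\pi}\frac{ET_n}{n}+C(r_n+e^{-cn}).$$
Insert this in (16), sum over $n$, and compare with (15). We conclude that there is $c_*>0$ such that, for all sufficiently small $\rho$,
$$\limsup_nn^{-\alpha}ET_n\ge c_*. \tag{19}$$

*Step 4: the score has variance $O(n)$.* In this step stars refer to $P^*_{A_n}$. With $e_2=(0,1)^\top$,
$$Z_n(A_n+te_2)=\int_{\mathcal K(A_n)}\prod_if(x_i+tX_{i2})\,dx. \tag{20}$$
Since $f'(x)/f(x)=1-e^x$, we have $T_n=E^*\zeta$, where $\zeta=\sum_i\zeta_i$ and $\zeta_i=X_{i2}(1-e^{\varepsilon_i})$.

All finite endpoints lie in a fixed interval $[-M,M]$. The conditional laws in Section 2.3 therefore give $E^*e^{\varepsilon_i}\le1+e^M$.

For a density proportional to $e^{-\phi}$ on a convex set, with $\nabla^2\phi$ positive definite, the Brascamp–Lieb inequality states that
$$\operatorname{Var}g\le E\{\nabla g^\top(\nabla^2\phi)^{-1}\nabla g\}$$
(Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000). Here it reads
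$$\operatorname{Var}^*g\le E^*\sum_ie^{-\varepsilon_i}(\partial_ig)^2. \tag{21}$$
In particular, $\operatorname{Var}^*\zeta\le Cn$.

Fix two smooth, nonnegative, compactly supported functions, each with integral one against $f$. Let one be supported below $-M$ and the other above $M$. Let $\chi_i$ be the first evaluated at $\varepsilon_i$ if subject $i$ failed, and the second otherwise. Then $E^*(\chi_i\mid\varepsilon_l,\ l\ne i)=1/\bar q_i$.

Let $T_{-i}$ be the score computed with the same cube $A_n$ but without observation $i$. Weighting by $1/\bar q_i$ removes that observation, so
$$T_{-i}=\frac{E^*\{(\zeta-\zeta_i)\chi_i\}}{E^*\chi_i}.$$
Since $E^*\chi_i\ge1$ and $\zeta_i$ is bounded on the support of $\chi_i$,
$$|T_{-i}-T_n|\le|\operatorname{Cov}^*(\zeta,\chi_i)|+C .$$

By (21), $\operatorname{Var}^*(\sum_iz_i\chi_i)\le C$ for every unit vector $z$. Therefore
$$\sum_i\operatorname{Cov}^*(\zeta,\chi_i)^2=\sup_{|z|=1}\operatorname{Cov}^*\Big(\zeta,\sum_iz_i\chi_i\Big)^2\le Cn .$$
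The observations are independent and $T_{-i}$ does not depend on the $i$th. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$\operatorname{Var}T_n\le\sum_iE(T_n-T_{-i})^2\le Cn. \tag{22}$$

*Step 5: proof of (a).* Let $\gamma=1$, so that $\alpha=1/2$, and suppose the Bernstein–von Mises property holds. Put $A_n'=A_n-r_ne_2$. The probabilities $\Phi_n(A_n)$ and $\Phi_n(A_n')$ are bounded away from zero in probability. By concavity and Definition 3.1,
$$\frac{T_n}{\sqrt n}\le\frac1\rho\log\frac{Z_n(A_n)}{Z_n(A_n')}=\frac1\rho\log\frac{\Phi_n(A_n)}{\Phi_n(A_n')}+o_P(1)\le\frac{S_{n2}}{\sqrt n}+C\rho+o_P(1).$$

By (22), the variable $W_n=(T_n-S_{n2})/\sqrt n$ has bounded variance. If $P(W_n>x)=p<1$, the Cauchy–Schwarz inequality gives
$$EW_n\le x+\frac{(p\operatorname{Var}W_n)^{1/2}}{1-p}.$$
It follows that $\limsup_n EW_n\le C\rho$. Since $ES_{n2}=0$, this contradicts (19) when $\rho$ is small.

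*Step 6: proof of (b).* Now $\alpha>1/2$. Fix a small $\rho$. By (19) and (22), along a subsequence $T_n\ge c_*n^\alpha/2$ with probability tending to one.

Apply Jensen's inequality to (20) and use $E^*e^{\varepsilon_i}\le C$. For $0\le t\le1$,
$$\log\frac{Z_n(A_n+te_2)}{Z_n(A_n)}\ge tT_n-Cnt^2 .$$
Take $t$ to be a small multiple of $n^{\alpha-1}$. Then
$$P^*(Q\cap A_n\ne\emptyset)\le\frac{Z_n(A_n)}{Z_n(A_n+te_2)}\le\exp(-cn^{2\alpha-1}),$$
which is (b). ∎

*Proof of Corollary 3.2.* The class satisfies [2] and the first alternative in [4]. The entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives
$$H_{[\,]}(\delta)\le C(\delta^{-1/2}+\delta^{-k/s}).$$

For the lower bound, add to the true $g$ a subset of a grid of disjoint smooth bumps of width $u$ and height $cu^s$. For small $c$ these functions remain in the Hölder ball. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives $\exp(cu^{-k})$ such functions at mutual $L_1$ distance at least $c'u^s$.

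Choose $u$ with $c'u^s=3\delta$. The perturbations have supremum norm $O(\delta)$, so the resulting functions lie in $\mathcal H_\delta$ for small $\delta$. Hence $H(\delta)\ge c\delta^{-k/s}$.

If $s>k$, apply Theorem 3.1(a). If $s\le k$, apply Theorems 3.1(b) and 3.2 with $\gamma=k/s$. ∎
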